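# MAX-consensus in open multi-agent systems: optimal forgetting on unknown Poisson gossip networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed computation of a maximum when agents can leave without warning. An algorithm must then forget a departed maximum quickly, but rarely discard one that is still present. We determine this trade-off on every connected weighted graph, assuming that pairs of agents meet at independent Poisson times and that agents can measure elapsed time. If spurious resets have probability at most $\varepsilon$, an agent is unlikely to forget before an explicit first-passage functional comes close to $\ln(1/\varepsilon)$, even with an algorithm designed for the graph. We give one randomized algorithm that attains this limit on all graphs without knowing the topology, the size or the rates. The optimality result concerns the departure of the agent holding the maximum, from a network that has been running for long compared with the forgetting time. The algorithm also recovers from an arbitrary burst of changes turning the initial graph into another connected graph, in an expected time that does not grow with the time elapsed before the burst.

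## I. Introduction

Gossip algorithms let agents compute a global quantity through random pairwise meetings [2]. In a closed system the maximum is one of the easiest such quantities, since two agents who meet need only keep the larger of their estimates [3]. In an open system, the agent holding the maximum may leave. If it sends no last message, the others must infer its departure from its silence.

Abdelrahim, Hendrickx and Heemels [1] studied this problem on the complete graph and proposed to discard information whose age exceeds a threshold. A low threshold causes *spurious resets*, in which a valid maximum is dropped, and a high one delays the reaction to a departure. Moreover, their threshold must either be tuned to the system size or grow with time, which makes the algorithm ever slower. They asked whether this dilemma can be escaped, and whether spurious resets can be avoided.

In this paper, we answer both questions on arbitrary weighted graphs, for Poisson meetings and for agents with a stopwatch and private randomness. Suppose that the agent $m$ holding the maximum leaves. Let $\lambda_{mj}$ be the rate at which it met agent $j$, and let $\tau_j$ be the random time that information needs to travel between $j$ and an observer $i$ without using $m$. Define $R^*$ by

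$$\sum_{j\ne m}\lambda_{mj}\,(R^*-\tau_j)^+=\ln(1/\varepsilon). \tag{1}$$

Our main result, Theorem 4, identifies $R^*$ as the optimal forgetting time when the probability of a spurious reset, for a given agent and time, is at most $\varepsilon$. No algorithm is substantially faster, even if it knows the graph and has unlimited memory. A single algorithm, whose only parameter is $\varepsilon$, is this fast on every graph that has been in place for long compared with $R^*$. The two bounds agree up to a factor that tends to one, uniformly over all graphs, as $\varepsilon$ and the ratio of the forgetting time to the running time tend to zero. Time-outs can be slower by an unbounded factor, even with the best threshold.

The difficulty is that the rates in (1) cannot be learned in time. On a complete graph of $n$ agents, our result applies when each agent has met only $O(\ln n)$ others, for fixed $\varepsilon$. We therefore let each agent raise random *doubts* about a neighbour, in proportion to the empirical frequency of their meetings. However inaccurate these frequencies are, the number of doubts postdating the latest news from a present agent has an exact geometric law, the same on every network (Lemma 2).

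We also bound the recovery time after an arbitrary burst of changes (Theorem 3). Finally, we show that spurious resets can be made to stop almost surely, at the price of a logarithmic slowdown whose constant we determine (Theorem 5).

Among related works, the exact tracking protocol of [4] is synchronous and needs a bound on the diameter. The algorithm of [5] needs no such bound, but uses synchronous rounds in which the graph is connected. On the complete graph, detection of a source [6] and dynamic size counting [7]–[9] have solutions in time $O(\ln n)$, and [9] proves a related limit on how long a quickly converging protocol can hold its output. Lower bounds based on the information available to an agent were derived for averaging in [10]. Optimal failure detection over a single link is studied in [11]. To our knowledge, no earlier work finds the optimal trade-off on general graphs or attains it without knowledge of the network.

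Several ingredients are borrowed. The lower bound is a change-of-measure argument, as is usual in quickest detection [12]. Gossiped signs of life come from [13]. Adaptive time-outs appear in [14], [15], and the pooling of suspicions in [16]. Our deletion rule is adapted from sliding-window algorithms [17], and conditioning on Poisson counts to eliminate unknown rates is classical [18]. The new element is the doubt mechanism, with its exact analysis.

Sections II and III give the notation and the model. Section IV proves the lower bound, and Section V presents and analyses the algorithm. Examples and a discussion follow in Sections VI and VII.

## II. Notation

We write $a^+=\max(a,0)$. In a graph $G$ with edge weights $\lambda_{jk}$, the degree of $j$ is $d_j=\sum_k\lambda_{jk}$, and $G-m$ is the graph with the vertex $m$ removed. Throughout, $0<\varepsilon\le 1/2$ and $\ell=\ln(1/\varepsilon)$.

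## III. Problem statement

Agent $j$ holds a constant value $x_j$ and is present during an interval $[\alpha_j,\beta_j)\subseteq[0,\infty)$. These intervals form the *schedule*. The schedule is arbitrary but fixed in advance, with finitely many arrivals in any bounded period. Values are distinct, as can be arranged with random tie-breaking tags. Each agent $i$ maintains an estimate $y_i(t)$ of the largest value $\mathrm{MAX}(t)$ among the agents present. We count any estimate below $\mathrm{MAX}(t)$ as a *spurious reset*, and call an estimate above it *outdated*.

**Assumption 1.** Each pair $\{j,k\}$ has a fixed rate $\lambda_{jk}\ge0$. While both agents are present, they meet at the points of a Poisson process of this rate, independently of the other pairs. Information is exchanged only at meetings, and nobody is told of a departure.

**Assumption 2.** Agents can store real numbers, draw private random numbers and measure elapsed time exactly. Their clocks need not have a common origin.

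Both assumptions are in force throughout. When all rates are equal, successive meetings involve uniformly random pairs, as in [1]. The time-out algorithm of [1] uses neither a stopwatch nor random numbers, so Assumption 2 is an additional requirement.

The graph at time $t$ is the weighted graph of the agents present. We write $(j,s)\to(k,t)$, and speak of a *path*, if $j$ is present at $s$, $k$ is present at $t$, and a possibly empty sequence of meetings at increasing times in $[s,t]$ leads from $j$ to $k$.

**Definition 1.** In a fixed connected graph, the *median passage time* from $j$ to $k$ is the length of an interval that contains a path from $j$ to $k$ with probability $1/2$. The *flooding time* $\Phi$ is the least length of an interval that contains paths from every agent to every other with probability at least $1/2$.

Median passage times are at most $\Phi$. We will often use the fact that the meetings in disjoint intervals are independent.

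## IV. The network is known

In this section the algorithm is arbitrary. It may use identifiers, a common clock, shared randomness and unlimited memory. It may know all rates and values, and the whole schedule except the departure time of one agent $m$.

Fix an agent $i\ne m$ present at time $t$. For $j\neq m$, let

$$v_j=\text{the latest } s \text{ such that } (j,s)\to(i,t) \text{ by a path avoiding } m, \tag{2}$$

with $v_j=-\infty$ if there is no such path. These times depend only on meetings not involving $m$. For $\alpha_m\le T<t$, define the *exposure*

$$\Lambda=\sum_{j\ne m}\lambda_{mj}\,\big(v_j-\max(T,\alpha_j)\big)^+ .$$

It is the expected number of meetings of $m$ after $T$ that the other agents would report to $i$, if $m$ stayed. Let $\mathbb P$ refer to a schedule in which $m$ is still present at $t$, and $\mathbb P'$ to the same schedule except that $m$ leaves at $T$.

**Theorem 1.** *Every algorithm satisfies*

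$$\mathbb P\big(y_i(t)<x_m\big)\ \ge\ \mathbb E'\big[e^{-\Lambda}\,\mathbf 1\{y_i(t)<x_m\}\big]. \tag{3}$$

*In particular, if the left side is at most $\varepsilon$, then for every $c>0$,*

$$\mathbb P'\big(y_i(t)<x_m\big)\le \mathbb P'(\Lambda>\ell-c)+e^{-c}. \tag{4}$$

**Proof.** Run both schedules with the same Poisson processes and random numbers, omitting the meetings of $m$ after $T$ in the second. Let $Z$ be the event that, in the first execution, $m$ meets no agent $j$ during $[T,v_j]$. Conditionally on the second execution, $Z$ has probability $e^{-\Lambda}$.

We claim that on $Z$, each $j\ne m$ has the same state in both executions up to time $v_j$. The executions agree before $T$. A meeting of $j$ at a time $s\in[T,v_j]$ is with some $k\ne m$, and then $v_k\ge s$. The claim thus follows by induction over the meetings in chronological order.

Since $v_i=t$, the two values of $y_i(t)$ agree on $Z$, which proves (3). Restricting the expectation to $\{\Lambda\le\ell-c\}$ gives (4). $\square$

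By (3), an algorithm that can forget a departed maximum has spurious resets with positive probability.

Suppose now that $t=T+R$ and that, under $\mathbb P'$, the graph is $G-m$ throughout $[T,t]$. Give each edge $\{j,k\}$ of $G-m$ an independent exponential length of rate $\lambda_{jk}$, and let $\tau_j$ be the resulting distance from $i$ to $j$. As $s$ runs from $0$ to $R$, the set $\{j:v_j\ge t-s\}$ starts at $\{i\}$ and absorbs each outside agent at the total rate of the edges joining that agent to the set. The ball $\{j:\tau_j\le s\}$ is the same Markov chain. Hence $\Lambda$ has the law of

$$\Lambda(R)=\sum_{j\ne m}\lambda_{mj}(R-\tau_j)^+, \tag{5}$$

which is the function in (1).

## V. The network is not known

### A. Algorithm description

The algorithm uses three constants, which depend only on $\varepsilon$:

$$B=1+2\ln\frac2\varepsilon,\qquad K=\left\lceil\frac{\ln(2/\varepsilon)}{\ln(1+1/B)}\right\rceil,\qquad L=2\left\lceil\log_2\frac6\varepsilon\right\rceil .$$

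Thus $K=O(\ell^2)$ and $L=O(\ell)$. Since $\ln(1+1/B)\ge 1/(B+1)$ and $\ln\frac{B}{B-1}\le 1/(B-1)$, we have

$$\Big(\frac B{B+1}\Big)^K\le\frac\varepsilon2,\qquad 3\cdot2^{-L/2}\le\frac\varepsilon2,\qquad \Big(\frac B{B-1}\Big)^{K-1}\le e^{\ell+2}. \tag{6}$$

Each agent keeps a table of *records*, at most one per value. A record has four fields:

- a value $x$;
- a *stamp* $u$, a time at which the owner of $x$ is known to have been present;
- a set $D$ of at most $K$ dates later than $u$, called *doubts*;
- the end $\theta$ of a *lease*, which is private to the agent holding the record.

The *age* of the record at time $t$ is $t-u$. All dates are transmitted relative to the current time, so no common clock is needed.

An agent *trusts* a record at time $t$ if $|D|<K$ and $t<\theta$. Its own record always has age zero and is always trusted. Its estimate is the largest value that it trusts. The doubts provide the fast reaction. The lease is a safeguard, needed for instance when an agent leaves together with all its neighbours.

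For each agent $k$ that it has met, recognized by its value, agent $j$ also keeps the number $N_{jk}(t)$ of their meetings so far and the time $\sigma_{jk}=\max(\alpha_j,\alpha_k)$, which it learns when they meet.

> **Algorithm 1: Joining algorithm.** A new agent starts with its own record and no counters.

> **Algorithm 2: Doubt algorithm.** For each $k$ that it has met, agent $j$ raises doubts about $k$ at the points of a private Poisson process of intensity
> $$B\,\frac{N_{jk}(t)}{t-\sigma_{jk}} .$$
> If $j$ holds a record of $x_k$ when a doubt is raised, it adds the current date to $D$ and keeps the $K$ latest dates.

> **Algorithm 3: Gossip algorithm.** Two agents meeting at time $t$ proceed as follows.
> 1. They update their counters for each other.
> 2. For each value in either table, both adopt the latest stamp $u$ that they hold for it, and the $K$ latest of their combined doubts dated after $u$.
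> 3. An agent whose stamp has increased from $u_{\rm old}$ *renews* its lease, setting $\theta\leftarrow\max\{\theta,\ t+L(t-u_{\rm old})\}$. An agent that had no record of the value sets $\theta\leftarrow t$.
> 4. They delete every record for which the merged table contains two records of larger value whose ages are at most twice its own.

Step 4 leaves at most two records with ages in any interval $[a,2a)$. Let $\delta$ be the time since the most recent earlier meeting or arrival of either partner. All records but the partners' own have ages in $[\delta,t]$, so the table has at most $2\log_2(t/\delta)+4$ records, whatever the number of agents.

The next lemma shows that step 4 spares the records that matter. We call an agent $z$ *leading on* $[S,t]$ if, among all agents present at some time of $[S,t]$, at most one has a value larger than $x_z$.

**Lemma 1.** *If $z$ is leading on $[S,t]$, then up to time $t$ no record of $x_z$ with a stamp later than $(S+t)/2$ is deleted. If $S=0$, no record of $x_z$ at all is deleted up to time $t$.*

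**Proof.** Suppose that a record of $x_z$ with stamp $u$ is deleted at a time $r\le t$. One of the two larger values responsible belongs to an agent that left by time $S$, which is impossible if $S=0$. That record has age at least $r-S$. Hence $r-S\le2(r-u)$, and $u\le(S+t)/2$. $\square$

Consequently, if $(z,s)\to(j,r)$ with $(S+t)/2<s\le r\le t$, then $j$ holds a record of $x_z$ at time $r$, and its stamp is the latest such $s$.

### B. Eventual correctness

The following lemma is the key to the analysis. It holds for all rates, all schedules and all times.

**Lemma 2.** *Let $m$ and $i\ne m$ be present at time $t$, and condition on the existence of a path from $m$ to $(i,t)$. Let $u$ be the latest time with $(m,u)\to(i,t)$. Let $Q$ be the number of doubts about $m$ raised by agents $j$ at times $s>u$ with $(j,s)\to(i,t)$. Then, for every integer $k\ge0$,*

$$\mathbb P(Q\ge k)=\Big(\frac B{B+1}\Big)^k .$$

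**Proof.** Condition on all meetings not involving $m$. This fixes the times $v_j$ of (2). Write $\sigma_j=\sigma_{jm}$, and condition further on the numbers $n_j$ of meetings between $m$ and $j$ in $[\sigma_j,v_j]$.

Each of these meetings starts a path from $m$ to $(i,t)$. Conversely, every such path leaves $m$ for the last time through one of them. So a path exists exactly when some $n_j$ is positive, and $u$ is then the time of the latest of these meetings.

Given $n_j$, the meeting times are independent and uniform on $[\sigma_j,v_j]$, whatever the rate $\lambda_{mj}$. Therefore, for $s>\max\{\sigma_j:n_j>0\}$,

$$\mathbb P(u\le s)=e^{-H(s)},\qquad H(s)=\sum_{j:\ n_j>0,\ v_j>s}n_j\ln\frac{v_j-\sigma_j}{s-\sigma_j}.$$

This distribution function is continuous. Hence $e^{-H(u)}$ is uniform on $(0,1)$, and $H(u)$ is exponential with mean one.

A path to $(i,t)$ that starts after $u$ cannot visit $m$. The doubts of $j$ counted by $Q$ are thus exactly those raised in $(u,v_j]$. On this interval $N_{jm}$ is constant and equal to $n_j$. Given all meetings, $Q$ is therefore Poisson with mean

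$$\sum_{j:\ n_j>0,\ v_j>u}\ \int_u^{v_j}\frac{Bn_j}{s-\sigma_j}\,ds=B\,H(u).$$

So $Q$ is distributed as the number of points of a Poisson process of rate $B$ before an independent exponential time of rate one. This is the stated law. $\square$

We can now bound the probability of a spurious reset. The bound allows other agents to keep arriving and leaving.

**Theorem 2.** *Let $z$ and $i\ne z$ be present throughout $[S,t]$, with $z$ leading on $[S,t]$. Let $f$ be the median passage time from $z$ to $i$ in the graph of the agents present at some time of $[S,t]$. Let $f'$, assumed finite, be that in the graph of the agents present throughout $[S,t]$, and put $\rho=f/f'\le1$. If $t-S\ge3Lf$, then*

$$\mathbb P(i\text{ does not trust }x_z\text{ at time }t)\le\Big(\frac B{B+1}\Big)^K+3\cdot2^{-\lfloor\rho L/2\rfloor}.$$

*In particular, if the graph is fixed and connected on $[S,t]$ and $t-S\ge3L\Phi$, then $\mathbb P(y_i(t)<\mathrm{MAX}(t))\le\varepsilon$ for every $i$, whatever the schedule before $S$.*

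**Proof.** Let $I_1,I_2,I_3$ be consecutive intervals of length $Lf/2$, the last ending at $t$. They lie after $(S+t)/2$. Cut $I_2$ into $L/2$ slots of length $f$, and consider three events:

- $I_1$ contains a path from $z$ to $i$;
- some slot of $I_2$ contains no such path;
- $I_3$ contains such a path.

The first and third each fail with probability at most $2^{-\lfloor\rho L/2\rfloor}$. The second fails with probability at most $2^{-L/2}$, because each slot contains a path with probability at most $1/2$. Suppose that all three occur.

By the first event and Lemma 1, agent $i$ holds a record of $x_z$ throughout $I_2\cup I_3$, and its stamp is always the latest start of a path from $z$. By the second, this record has age at least $f$ at some time $s\in I_2$. By the third, its stamp increases during $(s,t]$. The first such increase, at time $r$, extends the lease to at least $r+Lf>t$.

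Thus $i$ trusts $x_z$ at time $t$ unless it holds $K$ doubts. These would all be counted by $Q$ in Lemma 2, which proves the bound. For the last statement, let $z$ hold the maximum and use (6) with $\rho=1$. $\square$

We next show that outdated values disappear, however many agents leave.

**Theorem 3.** *Let the graph be a connected graph with flooding time $\Phi$ on $[0,T)$, change arbitrarily during $[T,T']$, and be a connected graph with flooding time $\Phi'$ from $T'$ on. Then no estimate is outdated after a random time $T^*$ satisfying*

$$\mathbb E(T^*-T)\le4L\big(T'-T+2\Phi'+(5+\log_2L)\,\Phi\big).$$

*If $T=0$, the term in $\Phi$ can be omitted.*

**Proof.** We first bound the stamps and leases inherited from $[0,T)$. For $r\le T$, let $A(r)$ be the least $h\le r$ such that $[r-h,r)$ contains paths from every agent to every other, with $A(r)=r$ if there is none.

Just before time $r$, every record has age at most $A(r)$. This is clear if $A(r)=r$. Otherwise, by Lemma 1, every agent holds the two largest values with ages at most $A(r)$. Any other record that it holds, apart from its own, survived step 4 at its last meeting, and so has a later stamp than one of these two. Put

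$$a=\sup_{r\le T}\big[A(r)-(T-r)/L\big].$$

Then all leases granted before $T$ end by $T+La$, and all stamps that exist from time $T$ on are at least $T-a$.

If $T=0$ or there is only one initial agent, we may take $a=0$. Otherwise, cut $[0,T]$ into slots of length $\Phi$, numbered $0,1,\dots$ backwards from $T$. Let $g_k$ be the number of consecutive full slots immediately preceding slot $k$ in which flooding fails. Then $\mathbb P(g_k>y)\le2^{-y}$, and $A(r)\le(g_k+2)\Phi$ for $r$ in slot $k$. Hence

$$\mathbb P\big(a>(2+y)\Phi\big)\le\sum_{k\ge0}2^{-y-k/L}\le2L\,2^{-y},$$

and integration gives $\mathbb Ea\le(5+\log_2L)\Phi$.

Now let $F$ be the time needed after $T'$ for paths to connect every agent to every other, so that $\mathbb EF\le2\Phi'$. Put $b=a+T'-T+F$. Let $\xi_1,\xi_2$ be the two largest values in the tables at time $T'$; if there is only one value, there is nothing to prove. These two are never deleted afterwards, and all agents hold both by time $T'+F$. If the owner of one of them has left, all agents then have the same stamp for it, so its leases are never renewed again.

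Any other value above the final maximum belongs to a departed agent, and has stamps at most $T'$. At a meeting at a time $r\ge T+2b$, the ages of $\xi_1$ and $\xi_2$ are at most $r-T+a\le2(r-T')$. Such a value is therefore deleted at that meeting.

It follows that every surviving lease on a value above the final maximum was granted by time $T+2b$. Those granted after $T$ were computed from ages at most $2b+a\le3b$. All of them thus end by $T+2b+3Lb\le T+4Lb$, and we take $T^*=T+4Lb$. $\square$

Taking $T=0$ and using Theorem 2, we get $\limsup_{t\to\infty}\mathbb P(y_i(t)\ne\mathrm{MAX}(t))\le\varepsilon$ after any finite history that ends with a connected graph. This is the guarantee obtained in [1] for unannounced departures, but it now needs no bound on the size. Moreover, the bound of Theorem 3 does not grow with the time $T$ for which the system has been running.

### C. Optimal forgetting

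We now show that after a departure, the doubts accumulate as fast as Theorem 1 allows.

**Lemma 3.** *Let $m$ be present on $[T-W,T)$, leave at $T$, and be leading on $[T-W,T+R]$. Let $i$ be present at $t=T+R$. Let $J$ be the set of neighbours of $m$ present throughout $[T-W,T]$, and put*

$$\Lambda_J=\sum_{j\in J}\lambda_{mj}(v_j-T)^+ .$$

*If $W=T$, put $\pi=0$. Otherwise, assume $R<W$ and let $\pi$ be the probability that some $j\in J$ is reached by no path from $m$ within $[T-(W-R)/2,\,T)$. Then*

$$\mathbb P'(i\text{ trusts }x_m\text{ at time }t)\le\pi+\mathbb E'\min\Big\{1,\ \Big(\frac B{B-1}\Big)^{K-1}\exp\Big(-\frac{\Lambda_J}{1+R/W}\Big)\Big\}.$$

**Proof.** Let $Q$ count the doubts about $m$ raised by the agents $j\in J$ during $(T,v_j]$. Outside an event of probability $\pi$, Lemma 1 shows that each of them is entered in a record of $x_m$, and that this record is not deleted anywhere on a path from there to $(i,t)$. These doubts postdate every stamp of $x_m$. Along such a path, they can therefore be lost only by being displaced by $K$ later doubts. Hence, if $Q\ge K$, agent $i$ holds $K$ doubts at time $t$ and does not trust $x_m$.

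Put $R_j=(v_j-T)^+\le R$ and $W_j=T-\sigma_{jm}\ge W$. Condition on the meetings after $T$, which fix the $R_j$. The counters $N_j=N_{jm}(T)$ remain independent Poisson variables with means $\lambda_{mj}W_j$. Given these counters, $Q$ is Poisson with mean $B\sum_{j\in J}N_j\ln(1+R_j/W_j)$. Applying the Poisson generating function twice gives

$$\mathbb E'\big[(1-1/B)^Q\big]=\mathbb E'\prod_{j\in J}\Big(1+\frac{R_j}{W_j}\Big)^{-N_j}=\exp\Big(-\sum_{j\in J}\frac{\lambda_{mj}R_j}{1+R_j/W_j}\Big)\le\exp\Big(-\frac{\Lambda_J}{1+R/W}\Big).$$

Markov's inequality, applied to $(1-1/B)^Q$, now bounds the conditional probability that $Q\le K-1$. Averaging over the meetings after $T$ concludes the proof. $\square$

We can now state the main result.

**Theorem 4.** *Let the graph be a connected weighted graph $G$ on $[0,T)$, and let $m$ hold its maximum. Under $\mathbb P$ the graph never changes. Under $\mathbb P'$ the only change is the departure of $m$ at $T$. Fix $i\ne m$, and let $\Lambda(R)$ be as in (5). Write $p(R)=\mathbb P'(y_i(T+R)<x_m)$ for Algorithms 1–3. Let $p^{\rm opt}(R)$ be the supremum of this probability over all algorithms, including those designed for $G$, that satisfy $\mathbb P(y_i(T+R)<x_m)\le\varepsilon$.*

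*(a) Algorithms 1–3 satisfy $\mathbb P(y_i(t)\ne x_m)\le\varepsilon$ for all $t\ge3L\Phi$.*

*(b) For all $R>0$ and $c>0$,*

$$p^{\rm opt}(R)\le\Pr\big(\Lambda(R)>\ell-c\big)+e^{-c},$$

$$p(R)\ge\Pr\big(\Lambda(R)>(1+R/T)(\ell+c+2)\big)-e^{-c}.$$

*(c) If $0<\eta\le1$, $\ell\ge16/\eta$ and $R\le\eta T/8$, then*

$$p\big((1+\eta)R\big)\ \ge\ p^{\rm opt}(R)-2\varepsilon^{\eta/8}.$$

**Proof.** No value exceeds $x_m$, so $y_i<x_m$ exactly when $i$ does not trust $x_m$. Part (a) is then Theorem 2. The first bound in (b) follows from (4) and (5). The second follows from Lemma 3 with $W=T$, together with (5) and (6).

For (c), take $c=\eta\ell/8$. The function $\Lambda(R)$ is convex and vanishes at zero. Hence $\Lambda(R)>\ell-c$ implies

$$\Lambda\big((1+\eta)R\big)>(1+\eta)(1-\eta/8)\,\ell\ge(1+3\eta/4)\,\ell .$$

On the other hand, the hypotheses give

$$\big(1+(1+\eta)R/T\big)(\ell+c+2)\le(1+\eta/4)^2\,\ell\le(1+3\eta/4)\,\ell .$$

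It remains to apply the first bound of (b) at $R$ and the second at $(1+\eta)R$. $\square$

No constant in (b) or (c) depends on the graph. When $T\ge\ell R$, both thresholds in (b) are $\ell\pm O(1+c)$. Ignorance of the network then costs only an additive constant in exposure.

**Remark 1.** Suppose that $G$ has been in place only during $[T-W,T)$, after an arbitrary history. The first bound in (b) is unchanged. For $R\le W/2$, Lemma 3 gives the second bound for the event that $i$ no longer trusts $x_m$, with $R/W$ in place of $R/T$ and an extra error $2^{-\lfloor W/(4\Phi)\rfloor}$.

**Remark 2.** The value of the new maximum holder $z$ is already in the tables when $m$ leaves. If $G-m$ is connected and $T\ge3L\Phi$, Theorem 2 shows that $y_i(T+R)=\mathrm{MAX}(T+R)$ with probability at least $p(R)-\varepsilon/2-3\cdot2^{-\lfloor\rho L/2\rfloor}$. Here $\rho$ is the ratio of the median passage times from $z$ to $i\neq z$ in $G$ and in $G-m$.

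Some dependence on $\rho$ is unavoidable. Take the line $i$–$m$–$z$ with an extra edge $\{i,z\}$ of unknown, very small rate. Until that edge is used, $i$ cannot tell whether $z$ left together with $m$.

**Remark 3.** Lowering a counter only removes doubts, and in Theorem 4 no record of $x_m$ is deleted. Theorems 2–4 therefore remain true if each counter is erased with the corresponding record. The whole memory of an agent is then its table.

### D. Almost sure correctness

Spurious resets have positive probability, but one may still require that they stop. Call an algorithm *almost surely correct* if, whenever the graph is eventually fixed and connected, almost surely all estimates equal the maximum from some time on. In the next theorem the setting is that of Theorem 4, and $p_T(R)$ is the forgetting probability of the algorithm under consideration when $m$ leaves at $T$.

**Theorem 5.** *(a) Every almost surely correct algorithm satisfies $\liminf_{T\to\infty}p_T(\ln T/d_m)=0$.*

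*(b) For every $\kappa>1$, there is an almost surely correct algorithm, using no knowledge of the network, such that $\lim_{T\to\infty}p_T(\kappa\ln T/d_m)=1$ whenever $G-m$ is connected.*

**Proof.** (a) Let $T_1=2$ and $T_{k+1}=T_k+\ln T_k/d_m$. Then $T_k=O(k\ln k)$, so $\sum_k1/T_k=\infty$. Let $q_k$ be the probability, given the execution up to $T_k$, that $y_i(T_{k+1})<x_m$ if $m$ leaves at $T_k$.

The proof of (3) also applies conditionally on this execution, and $\Lambda\le\ln T_k$. So if $m$ stays, the conditional probability of a spurious reset at $T_{k+1}$ is at least $q_k/T_k$. By Lévy's conditional Borel–Cantelli lemma, almost sure correctness forces $\sum_kq_k/T_k<\infty$ almost surely. The averages of the $q_k$ with weights $1/T_k$ then tend to zero. By bounded convergence, $\liminf_k\mathbb Eq_k=0$, which proves (a).

(b) Choose $\eta\in(0,1]$ and $B>1$ with $\kappa_0:=(1+\eta)(B+1)/(B-1)<\kappa$, and set

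$$K(s)=\left\lceil\frac{(1+\eta)\ln(2+s)}{\ln(1+1/B)}\right\rceil,\qquad L(s)=2\lceil2\log_2(2+s)\rceil .$$

Let each record carry the arrival time $\alpha$ of its owner. At time $t$, a record with stamp $u$ stores up to $K(t-\alpha)$ doubts. It uses $K(u-\alpha)$ as its threshold for trust and $L(u-\alpha)$ for renewals.

Suppose that the graph is fixed and connected from $T'$ on, and let $z$ hold the maximum. In the proof of Theorem 2 all relevant stamps exceed $t/2$. For large $t$, that proof thus applies with the constants $K(t/2-\alpha_z)$ and $L(t/2-\alpha_z)$. It shows that $i$ fails to trust $x_z$ at time $t$ with probability $O(t^{-1-\eta})$.

Such a failure lasts at least until the next meeting of $i$. By the strong Markov property, the probability of a failure during $[k,k+1]$ is at most $e^{d_i}$ times the probability of one at time $k+1$. These probabilities are summable, so spurious resets stop almost surely. Outdated estimates stop by the proof of Theorem 3, with $T=0$ and $L(T')$ in place of $L$.

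Finally, the proof of Lemma 3 applies with $W=T$ and $K=K(T)$, and its prefactor is at most $(2+T)^{\kappa_0}$. For $R=\kappa\ln T/d_m$, we have $R/T\to0$ and

$$\Lambda(R)\ge\kappa\ln T-\sum_{j\neq m}\lambda_{mj}\tau_j .$$

The sum is almost surely finite and its law does not depend on $T$. The bound of Lemma 3 therefore tends to zero. $\square$

## VI. Examples

We evaluate the time $R^*$ of (1) when $G-m$ is connected. Let $\bar\tau=\sum_j\lambda_{mj}\tau_j/d_m$. Since $d_m(R-\bar\tau)\le\Lambda(R)\le d_mR$,

$$\frac{\ell}{d_m}\le R^*\le\frac{\ell}{d_m}+\bar\tau, \tag{7}$$

with equality on the right as soon as $\ell/d_m+\bar\tau\ge\max_j\tau_j$. For small $\varepsilon$, the price of reliability is thus set by the degree of the departed agent alone. The rest of the network adds a travel time.

*Complete graph.* Take $n\ge3$ agents and all rates equal to $1/(n-1)$, so that $d_m=1$. It is known that $\mathbb E\tau_j=\ln n+O(1)$, see [19], and (7) gives $\mathbb ER^*\le\ln n+\ell+O(1)$.

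Conversely, the ball $\{j:\tau_j\le s\}$ has mean size at most $e^s$, so $\mathbb E\Lambda(\ln n-c)\le2e^{-c}$. As $\Lambda$ has slope at most one, $R^*\ge\ln n+\ell-c-1/2$ with probability at least $1-4e^{-c}$. Hence

$$\mathbb ER^*=\ln n+\ln(1/\varepsilon)+O(1).$$

This corresponds to about $\frac n2\ln(n/\varepsilon)$ meetings in the setting of [1].

*A slow link.* Take the line $m$–$j$–$i$ with $\lambda_{mj}=1$ and $\lambda_{ji}=w$. Then $\mathbb ER^*=\ell+1/w$.

Suppose instead that $i$ discards $x_m$ when its age exceeds a threshold $\mathcal T$. While $m$ is present, this happens at any given time after $\mathcal T$ with probability at least $e^{-w\mathcal T}$, so $\mathcal T\ge\ell/w$ is necessary. The age at the departure has mean at most $1+1/w$, so the mean forgetting time is at least $(\ell-1)/w-1$. For $w=1/\ell$, the best time-out therefore needs at least $\ell^2-\ell-1$, whereas $\mathbb ER^*=2\ell$. A time-out treats the silence of the slow link as evidence against $m$. Doubts avoid this error, because they must cross the same link as the news from $m$.

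## VII. Discussion and Conclusion

Under Assumptions 1 and 2, the questions raised in [1] have the following answers.

*Knowledge of the system:* For a fixed probability of spurious resets, neither a bound on the size nor a growing threshold is needed. After a sufficiently long run, even full knowledge of the graph brings essentially no gain in the time needed to forget a departed maximum.

*Spurious resets:* They have positive probability for every algorithm that can forget. They can be made to stop almost surely, and the best forgetting time after a run of length $T$ is then $\ln T/d_m$ to first order.

These results have three limitations. First, Theorem 4 concerns a single departure. Lemma 3 and Theorem 3 allow several, but we do not claim that the algorithm is then optimal. Second, Lemma 2 uses the Poisson law of the meetings of $m$, although the other meetings could follow any law independent of those. Third, the algorithm compares the dates of doubts and stamps. Whether the limit (1) can be attained by agents that only count their own meetings remains open.

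## References

[1] M. Abdelrahim, J. M. Hendrickx and W. P. M. H. Heemels, "MAX-consensus in open multi-agent systems with gossip interactions," *IEEE CDC*, 2017. arXiv:1709.05793.

[2] S. Boyd, A. Ghosh, B. Prabhakar and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[3] F. Iutzeler, P. Ciblat and J. Jakubowicz, "Analysis of max-consensus algorithms in wireless channels," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[4] D. Deplano, M. Franceschelli and A. Giua, "Dynamic max-consensus and size estimation of anonymous multi-agent networks," arXiv:2009.03858.

[5] G. Parzych and J. J. Daymude, "Adaptive self-organization in anonymous dynamic networks," arXiv:2604.26931.

[6] D. Alistarh, B. Dudek, A. Kosowski, D. Soloveichik and P. Uznański, "Robust detection in leak-prone population protocols," *DNA Computing and Molecular Programming*, 2017.

[7] D. Doty and M. Eftekhari, "Dynamic size counting in population protocols," *SAND*, 2022.

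[8] D. Kaaser and M. Lohmann, "Dynamic size counting in the population protocol model," arXiv:2405.05137.

[9] D. Doty and Z. Graeber, "Time-optimal dynamic exact size counting in population protocols," arXiv:2612.12828.

[10] C. Monnoyer de Galland and J. M. Hendrickx, "Fundamental performance limitations for average consensus in open multi-agent systems," arXiv:2004.06533.

[11] W. Chen, S. Toueg and M. K. Aguilera, "On the quality of service of failure detectors," *IEEE Trans. Comput.*, vol. 51, 2002.

[12] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

[13] R. van Renesse, Y. Minsky and M. Hayden, "A gossip-style failure detection service," *Middleware*, 1998.

[14] T. D. Chandra and S. Toueg, "Unreliable failure detectors for reliable distributed systems," *J. ACM*, vol. 43, 1996.

[15] N. Hayashibara, X. Défago, R. Yared and T. Katayama, "The φ accrual failure detector," *IEEE SRDS*, 2004.

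[16] A. Dadgar, J. Phillips and J. Currey, "Lifeguard: Local health awareness for more accurate failure detection," *IEEE/IFIP DSN Workshops*, 2018.

[17] M. Datar, A. Gionis, P. Indyk and R. Motwani, "Maintaining stream statistics over sliding windows," *SIAM J. Comput.*, vol. 31, 2002.

[18] J. Przyborowski and H. Wilenski, "Homogeneity of results in testing samples from Poisson series," *Biometrika*, vol. 31, 1940.

[19] S. Janson, "One, two and three times log n/n for paths in a complete graph with random weights," *Combin. Probab. Comput.*, vol. 8, 1999.
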